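# Linear-Time and Sample-Optimal Algorithms for Agnostic Private Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider differentially private selection among $m$ hypotheses from $n$ samples of an arbitrary distribution. Asi and Chen (2026) solved this problem in linear time when the true distribution is one of the hypotheses. Their agnostic algorithm trades samples against a superlinear running time, needs a bound on the misspecification, and applies only in a high-privacy regime. We remove these restrictions. Our algorithm satisfies an oracle inequality in the clamped likelihood divergence $D_\varepsilon$, with the optimal remainder $O(\log(m/\beta)/n)$. It takes $O(mn)$ time in the worst case whenever the failure probability $\beta$ is at least $1/\mathrm{poly}(m)$. For total variation distance and any fixed $\gamma>0$, we obtain approximation factor $3+\gamma$ in the same time, with the sample complexity of the best quadratic-time algorithms. Both results rest on shortlists that are never released and in which membership is a real number of bounded sensitivity.

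## 1. Introduction

In hypothesis selection, we observe $n$ samples from an unknown distribution $P$ and must choose, from a known list $\mathcal H=\{H_1,\dots,H_m\}$, a distribution that approximates $P$ nearly as well as any other in the list. The list is often a cover of a statistical model. It is then very long and rarely contains $P$. A useful algorithm should therefore be linear in $m$ and *agnostic*, meaning that it assumes nothing about $P$.

Under differential privacy, the best statistical guarantees come from running the exponential mechanism on a score built from all pairwise comparisons (Bun et al., 2021; Aden-Ali et al., 2021; Asi et al., 2024). This takes time of order $m^2n$. Aliakbarpour et al. (2025) reached nearly linear time, with a sample size that is cubic in $\log m$ and polynomial in the inverse failure probability $1/\beta$. They asked whether nearly linear time is compatible with the sample size of the quadratic algorithms, and with logarithmic dependence on $1/\beta$.

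Asi and Chen (2026) gave an $O(mn)$-time algorithm with optimal sample complexity when $P\in\mathcal H$. That algorithm relies on one hypothesis defeating all others by a wide margin. For the agnostic case they give a $T$-round algorithm that makes about $m^{1+1/(T+1)}$ comparisons and loses a factor $T^2$ in sample size. It takes as input a bound $\eta$ on the total variation distance from $P$ to $\mathcal H$, and it requires $\varepsilon=O(\eta)$.

This raises the question of whether the agnostic problem can be solved as cheaply as the case $P\in\mathcal H$. We show that it can.

*Table 1.* Agnostic selection under $\varepsilon$-DP, up to constants. Here $L\asymp\log(m/\beta)$ and $\gamma>0$ is fixed. The quantities $\mathrm{OPT}$, $\mathrm{OPT}_\varepsilon$ and $\Gamma$ are defined in Section 2. We have $\Gamma=O(m)$ for $\beta\ge1/\mathrm{poly}(m)$.

| Result | Error | Samples $n$ | Time |
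|---|---|---|---|
| Asi & Chen (2026), given $\eta\ge\mathrm{OPT}$ with $\varepsilon=O(\eta)$ | $D_\varepsilon\lesssim\varepsilon\eta$ | $\frac{T^2\log(Tm/\beta)}{\varepsilon\eta}$ | $Tnm^{1+\frac1{T+1}}\log m$, expected |
| **Theorem 4.1** | $D_\varepsilon\lesssim\mathrm{OPT}_\varepsilon+\delta$ | $L/\delta$ | $n\Gamma$ |
| Aden-Ali et al. (2021) | $\mathrm{TV}\le3\,\mathrm{OPT}+\alpha$ | $\frac L{\alpha^2}+\frac L{\alpha\varepsilon}$ | $nm^2$ |
| Aliakbarpour et al. (2025) | $\mathrm{TV}\le3\,\mathrm{OPT}+\alpha$ | $\frac{L^3}{\beta^2\alpha^2\varepsilon}$ | $\tilde O\big(\frac m{\beta^4\alpha^3\varepsilon}\big)$ |
| **Theorem 4.3** | $\mathrm{TV}\le(3+\gamma)\mathrm{OPT}+\alpha$ | $\frac L{\alpha^2}+\frac L{\alpha\varepsilon}$ | $n\Gamma$ |

### 1.1. Our results

**An oracle inequality in linear time.** For every $P$ and every $\varepsilon\le1$, our first algorithm returns with probability at least $1-\beta$ a hypothesis $\hat H$ satisfying
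$$D_\varepsilon(P,\hat H)\lesssim\min_iD_\varepsilon(P,H_i)+\frac{\log(m/\beta)}n$$
(Theorem 4.1). Since $D_\varepsilon\le2\varepsilon\,\mathrm{TV}$, this gives the conclusion of Asi and Chen (2026, Theorem 4.2) without the factor $T^2$, the input $\eta$, or the condition $\varepsilon=O(\eta)$. Their result for $P\in\mathcal H$ is a special case, and their lower bound shows that the remainder term is optimal in the worst case.

**Private kings.** The underlying result concerns arbitrary tournaments. With a linear number of queries, we privately find a player who reaches every other player through at most four matches, each lost by at most $O(\log(m/\beta)/\varepsilon)$ (Theorem 3.3). We first thin the field to a shortlist small enough for all-pairs comparison. Releasing that shortlist would cost too much privacy. We instead represent it by a sparse vector of constant sensitivity and spend the whole budget on one exponential mechanism.

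**Approximation factor $3+\gamma$.** In total variation, we obtain factor $3+\gamma$ from $O_\gamma\big(\frac{\log(m/\beta)}{\alpha^2}+\frac{\log(m/\beta)}{\alpha\varepsilon}\big)$ samples, again in linear time (Theorem 4.3). A factor below 3 is impossible with a domain-independent sample size, even without privacy (Bousquet et al., 2019; Aamand et al., 2025). This answers both questions of Aliakbarpour et al. (2025) simultaneously, with $3+\gamma$ in place of their factor 3. We do not reach $\gamma=0$, and we have not optimized the constants, which are large.

**Universal estimation.** Theorem 4.1 yields a private estimator of an arbitrary real statistic whose running time is linear in the size of a cover (Corollary 5.1).

### 1.2. Other related work

Our thinning step combines a group tournament with a random sample. This combination is known from non-private selection with imprecise comparisons (Ajtai et al., 2016; Daskalakis & Kamath, 2014; Acharya et al., 2018). See also Dang and Huang (2024) on finding a small set that contains a rarely defeated player. Our way of making this step private extends the margin score in the linear scan of Asi and Chen (2026), and is in the spirit of inverse sensitivity mechanisms (Asi & Duchi, 2020).

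Without privacy, optimal approximation factors in nearly linear time and with high probability were recently obtained by Zou (2026), Aamand et al. (2026) and Kale et al. (2026). Section 4.1 borrows their pointwise medians and balanced tests. Their algorithms use $\Theta(\log(m/\beta)/\alpha^2)$ adaptive rounds, whereas our privacy budget allows only a constant number. To get there, we adapt the sparsification argument that Charikar et al. (2025) developed for elections. We combine it with reweighting in the style of Clarkson (1995), implemented through perturbed leaders (Kalai & Vempala, 2005).

## 2. Problem Setting

**Agnostic Hypothesis Selection.** The hypotheses $H_1,\dots,H_m$, with $m\ge2$, are public. The dataset consists of $n$ i.i.d. samples from $P$. We write $h_i$ and $p$ for densities with respect to a common measure. Evaluating $h_i(x)$, sampling from $H_i$, drawing a random number and real arithmetic each take unit time.

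**Definition 2.1** (Differential privacy; Dwork et al., 2006). Two datasets are neighbors if they differ in one entry. An algorithm is $\varepsilon$-DP if passing to a neighbor changes the probability of any set of outputs by a factor of at most $e^\varepsilon$.

A vector or matrix has *sensitivity* $s$ if passing to a neighbor changes each of its entries by at most $s$.

**Definition 2.2** ($D_\varepsilon$-divergence; Asi et al., 2024). For distributions $P,Q$ with densities $p,q$, let
$$D_\varepsilon(P,Q):=\int(p-q)\Big[\log\frac pq\Big]_{-\varepsilon}^{\varepsilon},$$
where $[x]_a^b:=\max\{a,\min\{x,b\}\}$ and $\log(0/0):=0$.

This divergence is symmetric. Privately distinguishing $P$ from $Q$ takes $\Theta(1/D_\varepsilon(P,Q))$ samples (Canonne et al., 2019; Asi et al., 2024). We set
$$\mathrm{OPT}_\varepsilon:=\min_iD_\varepsilon(P,H_i),\qquad\mathrm{OPT}:=\min_i\|P-H_i\|_{\rm TV}.$$
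Our algorithms know neither quantity.

**Notation.** Throughout, $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$ and $L:=\log(5m/\beta)$. Running times are worst-case and are stated in terms of
$$\Gamma:=m\cdot\frac{\log(m/\beta)}{\log m}+\mathrm{polylog}(1/\beta).$$
We write $x_+=\max\{x,0\}$, $y_{(r)}$ for the $r$-th largest entry of a vector $y$, $\|\cdot\|$ for the $L^1$ norm, and $Qf$ for $\mathbb E_Qf$.

The empirical distribution of the data is $\hat P$. Our selection algorithms also draw $n$ samples from each $H_i$, with empirical distribution $\hat H_i$. These samples are independent of the data, and we condition on them in privacy proofs. If exact expectations under the $H_i$ are available, they may be used instead.

## 3. Private Tournaments without an Absolute Winner

We use the model of Asi and Chen (2026). An algorithm queries entries of an antisymmetric $m\times m$ matrix $M$ of sensitivity 1, where $M(i,j)$ is the amount by which player $i$ loses to player $j$. We make no further assumption on $M$.

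**Definition 3.1.** Player $c$ is a *$\Delta$-king* if for every player $i$ there are players $c=j_0,j_1,j_2,j_3,j_4=i$, not necessarily distinct, with $M(j_s,j_{s+1})\le\Delta$ for $s=0,1,2,3$.

### 3.1. Thinning Algorithm

A *shortlist* is a vector $\mu\in[0,\infty)^m$. Its support will contain every player on whom we spend queries, while utility will depend only on players with large $\mu_j$. The range in between lets a player enter the shortlist gradually as the data change.

Algorithm 1 shrinks the support to roughly the square root of its size. Consider a player with large $\mu_j$. If this player has few close rivals, it wins almost all of its matches in a random group. If it has many, one of the rivals is likely to receive a random bye.

---
**Algorithm 1** $\mathrm{Thin}(\mu,N,t)$

**Parameters:** shortlist $\mu$, public bound $N\le m$ on its support size, level $t>0$

$b\leftarrow m^{1/36}$, $\ r\leftarrow\lceil L/\log b\rceil$, $\ \nu\leftarrow\lceil\sqrt N\rceil$, $\ G\leftarrow\lceil b\nu\rceil$, $\ K\leftarrow\lceil6L\nu\rceil$

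*// Group Stage*

Assign each player in $[m]$ independently and uniformly to one of $G$ groups.

For distinct $i,j$ in one group, define $a_{ji}=\max\{2t-\mu_i,\,M(i,j)\}$.

Let $a_j$ be the $r$-th smallest of the values $a_{ji}$, or $+\infty$ if there are fewer than $r$ of them.

$\mu_j^{\rm win}\leftarrow[\min\{\mu_j-2t,\,a_j\}]_0^t$

*// Byes*

Give each player a bye independently with probability $\min\{1,L/\nu\}$.

Let $y_j=\mu_j$ if $j$ has a bye, and $y_j=0$ otherwise.

$\mu_j^{\rm bye}\leftarrow(y_j-y_{(K+1)})_+$, where $y_{(K+1)}=0$ if $K\ge m$

**Return** $\mu'_j=\max\{\mu_j^{\rm win},\mu_j^{\rm bye}\}$ for $j\in[m]$, and $N'=\min\{m,\,2rG+K\}$.

---

**Lemma 3.2** (Thinning). *Algorithm 1 has the following properties.*

- *Sensitivity: If $\mu$ has sensitivity $s$, then for every choice of groups and byes, $\mu'$ has sensitivity $\max\{1,2s\}$.*
- *Utility: Fix $M$, $\mu$ and a player $j$ with $\mu_j\ge3t$. With probability at least $1-2e^{-L}$, some player $j'$ has $\mu'_{j'}\ge t$ and $M(j',j)\le t$.*
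- *Efficiency: The support of $\mu'$ always has size at most $N'=O(bL\sqrt N)$, and $\mu'$ can be computed with $O(rm)$ queries and operations.*

*Proof. Sensitivity:* By Lemma A.2, $\mu^{\rm win}$ has sensitivity $\max\{1,s\}$. Both $y_j$ and $y_{(K+1)}$ have sensitivity $s$, so $\mu^{\rm bye}$ has sensitivity $2s$.

*Utility:* Let $Z=\{i\ne j:\mu_i\ge t,\ M(i,j)\le t\}$ be the set of rivals of $j$. Any other member $i\notin Z$ of the group of $j$ has $a_{ji}>t$.

Suppose $|Z|\le\nu$. The probability that at least $r$ rivals fall in the group of $j$ is at most $\binom\nu rG^{-r}\le b^{-r}\le e^{-L}$. Outside this event $a_j>t$, so $\mu^{\rm win}_j=t$ and we take $j'=j$.

Suppose $|Z|>\nu$. With probability at least $1-e^{-L}$, some $j'\in Z$ gets a bye. The expected number of byes in the support of $\mu$ is at most $NL/\nu\le K/6$. By Lemma A.3, $y_{(K+1)}=0$ except with probability $2^{-K}\le e^{-L}$. When both events hold, $\mu^{\rm bye}_{j'}=\mu_{j'}\ge t$.

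*Efficiency:* Call $j$ *active* if $\mu_j\ge2t$. Only active players can have $\mu_j^{\rm win}>0$. For distinct active $i,j$ in one group, say that $i$ *blocks* $j$ if $M(i,j)\le0$. In that case $a_{ji}\le0$, so a player with $r$ blockers has $\mu^{\rm win}_j=0$. By antisymmetry, at least one player in each such pair blocks the other.

Scan the active players of a group while maintaining a pool, and compare each newcomer with everyone in the pool. Whenever the pool reaches size $2r$, some member has at least $\lceil(2r-1)/2\rceil=r$ blockers within it, and we evict that member. By keeping blocker counts, this costs $O(r)$ per newcomer.

Fewer than $2r$ players remain in each group, and everyone else has $\mu_j^{\rm win}=0$. We compute $a_j$ for each remaining player by querying its whole group and using linear-time selection. The total cost is $O(rm)$. Finally, $\mu^{\rm bye}$ takes $O(m)$ time and has at most $K$ positive entries. The bound on $N'$ follows from $r=O(L)$. □

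### 3.2. Private King Algorithm

Every finite tournament has a player who reaches all others in at most two wins (Landau, 1953). After thinning twice, we score each player by how far it is from having this property within the shortlist.

---
**Algorithm 2** Private King

**Parameters:** privacy parameter $\varepsilon$, failure probability $\beta$

$\lambda\leftarrow4L/\varepsilon$, and $\mu^0_j\leftarrow18\lambda$ for all $j$

*// Build a Shortlist*

$(\mu^1,N_1)\leftarrow\mathrm{Thin}(\mu^0,m,6\lambda)$

$(\mu,N_2)\leftarrow\mathrm{Thin}(\mu^1,N_1,2\lambda)$

*// Exponential Mechanism*

Define $\mathrm{path}(c,i)=\min_j\max\{\lambda-\mu_j,\,M(c,j),\,M(j,i)\}$ and
$$\mathrm{loss}(c)=\Big[\max\Big\{\lambda-\mu_c,\ \max_i\min\{\mu_i-\lambda,\ \mathrm{path}(c,i)\}\Big\}\Big]_0^\lambda.\tag1$$

**Return** $c\in[m]$ with probability proportional to $e^{-\varepsilon\,\mathrm{loss}(c)/4}$.

---

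**Theorem 3.3** (Private king). *Algorithm 2 has the following properties.*

- *Privacy: It is $\varepsilon$-DP.*
- *Utility: For every $M$, it returns a $(24L/\varepsilon)$-king with probability at least $1-\beta$.*
- *Efficiency: It uses $O(\Gamma)$ queries and operations.*

*Proof. Privacy:* Condition on the groups and byes, whose law does not depend on the data. By Lemma 3.2, the shortlists $\mu^0,\mu^1,\mu$ have sensitivities $0,1,2$. Hence (1) has sensitivity 2, and Lemma A.1 applies.

*Utility:* Apply Lemma 3.2 in each round, with a union bound over players. Except with probability $4me^{-L}$, for every $i$ there are $i_1,i_2$ with
$$M(i_1,i)\le6\lambda,\qquad M(i_2,i_1)\le2\lambda,\qquad\mu_{i_2}\ge2\lambda.$$
In particular, $A=\{j:\mu_j\ge\lambda\}$ is nonempty. Apply Landau's theorem to $A$, breaking ties arbitrarily. It gives $c^*\in A$ with $\mathrm{path}(c^*,i)\le0$ for all $i\in A$. Every $i\notin A$ has $\mu_i-\lambda<0$, so $\mathrm{loss}(c^*)=0$.

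The output $c$ therefore has $\mathrm{loss}(c)<\lambda$, except with probability $me^{-\varepsilon\lambda/4}=me^{-L}$. Since $\mu_{i_2}-\lambda\ge\lambda$, this forces $\mathrm{path}(c,i_2)<\lambda$. Thus some $j$ has $M(c,j)<\lambda$ and $M(j,i_2)<\lambda$. The chains $c,j,i_2,i_1,i$ show that $c$ is a $6\lambda$-king. The total failure probability is at most $5me^{-L}=\beta$.

*Efficiency:* Thinning costs $O(rm)=O(mL/\log m)$. If $\mu_c=0$, then $\mathrm{loss}(c)=\lambda$. An index $j$ with $\mu_j=0$ contributes at least $\lambda$ to the minimum defining $\mathrm{path}$. An index $i$ with $\mu_i=0$ contributes a negative number to the maximum in (1). Clipping commutes with minima and maxima, so both kinds of index can be omitted.

All losses can thus be computed in time $O(m+N_2^3)$. Since $N_2=O((bL)^{3/2}m^{1/4})$, Young's inequality gives
$$N_2^3=O(m^{7/8}L^{9/2})=O(m+L^{36})=O(m+\log^{36}(1/\beta)).\qquad\square$$

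*Remark 3.4.* Suppose $M(i,i^*)>6\lambda$ for all $i\neq i^*$. Then $i^*$ has no rivals, survives both rounds with certainty, and is the only $6\lambda$-king. We may then run Thin with $\log(10m)$ in place of $L$, keeping $\lambda$ unchanged. This finds $i^*$ with $O(m)$ queries for every $\beta$, which recovers Theorem 3.1 of Asi and Chen (2026) up to constants.

### 3.3. Multi-Round Committee Algorithm

Each step in a king's chain costs a constant factor in accuracy. To approach factor 3, we need a second primitive.

Let $I\subseteq[m]$ be a public nonempty set, and call $\tau\in I^k$ a *committee*. Each $i\in I$ has a data-dependent *objection* $v_i(\tau)\in[0,R]$ to each committee, where $R>0$ is public. Objections have sensitivity $s$ and are accessed by queries. We call them *$w$-compressible* if every nonempty $S\subseteq I$ has a committee $\tau\in S^k$ with $\max_{i\in S}v_i(\tau)\le w$.

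We want a few committees to which every player has a small average objection, without enumerating $I^k$. In each round, only the players whose accumulated objection is nearly maximal matter. Random head starts make these players so few that we can enumerate all committees among them.

---
**Algorithm 3** Private Committees

**Parameters:** privacy parameter $\varepsilon$, failure probability $\beta$, number of rounds $T$

$J\leftarrow8(k+1)$, $\ b\leftarrow m^{1/J}$, $\ \Lambda\leftarrow\log(4Tm^{kT}/\beta)$, $\ N\leftarrow\lceil6b^4(\Lambda+1)\rceil$

For $i\in I$, draw independent $E_i\in\{0,\dots,J\}$ with $\Pr[E_i\ge z]=b^{-z}$ for $z=0,\dots,J$. Set $X_i\leftarrow RE_i$.

**For** $t=1,\dots,T$:

1. Set $\mu_i\leftarrow\big(X_i-\max\{X_{(1)}-3R,\ X_{(N+1)}\}\big)_+$, where $X_{(N+1)}=-\infty$ if $N\ge|I|$.
2. For $\tau\in I^k$, define
$$\mathrm{loss}(\tau)=\max\Big\{\max_{j\in\tau}(R-\mu_j),\ \max_{i\in I}\min\{(\mu_i-R)_+,\ v_i(\tau)\}\Big\}.\tag2$$
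3. Draw $\tau_t\in I^k$ with probability proportional to $\exp\big(-\varepsilon\,\mathrm{loss}(\tau)/(4T^2s)\big)$.
4. Set $X_i\leftarrow X_i+v_i(\tau_t)$ for all $i\in I$.

**Return** $\tau_1,\dots,\tau_T$.

---

**Theorem 3.5** (Private committees). *Algorithm 3 has the following properties.*

- *Privacy: It is $\varepsilon$-DP.*
- *Utility: If the objections are $w$-compressible on the given dataset, then with probability at least $1-\beta$,*
$$\max_{i\in I}\frac1T\sum_{t=1}^Tv_i(\tau_t)\le w+\frac{8(k+1)R}T+\frac{4T^2s}\varepsilon\log\frac{2Tm^k}\beta.$$
- *Efficiency: It uses $O_{k,T}(m+\log^{2k+2}(1/\beta))$ queries and operations.*

The algorithm does not need to know $w$. The proof is in Appendix B.

## 4. Agnostic Hypothesis Selection via Private Kings

**Theorem 4.1.** *There is a universal constant $C$ and an $\varepsilon$-DP algorithm with running time $O(n\Gamma)$ such that the following holds. For every $P$, given $n$ samples from $P$, the algorithm returns $c\in[m]$ that with probability at least $1-\beta$ satisfies*
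$$D_\varepsilon(P,H_c)\le C\Big(\mathrm{OPT}_\varepsilon+\frac{\log(m/\beta)}n\Big).$$

We compare hypotheses by the centered clamped likelihood ratio test, as Asi et al. (2024) and Asi and Chen (2026) do. The next lemma shows that this test tolerates misspecification measured in $D_\varepsilon$. Related estimates, including an approximate triangle inequality, appear in Asi et al. (2024). We include a short proof. Write
$$D_i=D_\varepsilon(P,H_i),\qquad D_{ij}=D_\varepsilon(H_i,H_j),\qquad f_{ij}=[\log(h_j/h_i)]_{-\varepsilon}^\varepsilon,$$
so that $D_{ij}=H_jf_{ij}-H_if_{ij}$.

**Lemma 4.2.** *Let $f=f_{ij}$ and $a\in\{i,j\}$. Then:*

1. *$H_af^2\le2D_{ij}$ and $Pf^2\le6D_{ij}+D_a$.*
2. *$|Pf-H_af|\le7D_a+D_{ij}/4$.*
3. *Any three distributions satisfy $D_\varepsilon(Q,Q')\le14\big(D_\varepsilon(Q,Q'')+D_\varepsilon(Q'',Q')\big)$.*

*Proof.* Since $|f|\le1$, we have $|h_i-h_j|\ge\max\{h_i,h_j\}(1-e^{-|f|})\ge h_a|f|/2$. Multiplying by $|f|$ and integrating gives $H_af^2\le2D_{ij}$.

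Let $t=|\log(p/h_a)|$ and $E=\{t\le\varepsilon\}$, so that
$$D_a=\int_E|p-h_a|\,t+\varepsilon\int_{E^c}|p-h_a|.$$
Pointwise, $p\le eh_a+|p-h_a|\mathbf 1_{E^c}$. Hence $Pf^2\le2eD_{ij}+\varepsilon D_a$, which completes part 1.

On $E$ we have $|p-h_a|\le\max\{p,h_a\}\,t\le eh_at$. By Cauchy–Schwarz,
$$\int_E|p-h_a||f|\le\Big(\int_E|p-h_a|\,t\Big)^{1/2}(eH_af^2)^{1/2}\le\sqrt{6D_aD_{ij}}\le6D_a+\frac{D_{ij}}4.$$
The integral over $E^c$ is at most $D_a$ because $|f|\le\varepsilon$. This proves part 2.

Applying part 2 to both $i$ and $j$ gives $D_{ij}\le7D_i+7D_j+D_{ij}/2$. As $H_i,H_j,P$ are arbitrary, part 3 follows. □

*Proof of Theorem 4.1.* Run Algorithm 2 with failure probability $\beta/2$ on
$$M(i,j)=\frac n{2\varepsilon}\Big(\hat Pf_{ij}-\tfrac12\hat H_if_{ij}-\tfrac12\hat H_jf_{ij}\Big).\tag3$$
This matrix is antisymmetric and has sensitivity 1, and each entry costs $O(n)$ time. Privacy and running time follow from Theorem 3.3.

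The expression in parentheses in (3) has mean $Pf_{ij}-H_jf_{ij}+D_{ij}/2$. By Lemma 4.2, this is at least $D_{ij}/4-7D_j$. Each of the three averages has summands bounded by 1, with second moment at most $V=6D_{ij}+D_j$.

Let $u=\log(12m^2/\beta)$. By Lemma A.3 and a union bound, with probability at least $1-\beta/2$ the expression deviates from its mean by at most
$$2\Big(\sqrt{\frac{2Vu}n}+\frac{2u}n\Big)\le\frac V{48}+\frac{100u}n$$
for all $i,j$. On this event,
$$\frac{2\varepsilon}nM(i,j)\ge\frac{D_{ij}}8-8D_j-\frac{100u}n.\tag4$$
Thus $M(i,j)\le O(L/\varepsilon)$ implies $D_{ij}\le64D_j+O(L/n)$. By part 3 of Lemma 4.2, it then implies
$$D_i\le14(D_j+D_{ij})\le910D_j+O(L/n).$$
With probability at least $1-\beta/2$, the output is an $O(L/\varepsilon)$-king. Apply the last inequality four times, along the chain from the output to a minimizer of $D_i$. □

Suppose $P\in\mathcal H$ and distinct hypotheses are $\Delta_\varepsilon$-separated in $D_\varepsilon$. Then Theorem 4.1 identifies $P$ from $O(\log(m/\beta)/\Delta_\varepsilon)$ samples. By (4) and Remark 3.4, this takes $O(mn)$ time for every $\beta$. Asi and Chen (2026, Theorem 4.3) exhibit classes that require $\Omega(\log(m/\beta)/\Delta_\varepsilon)$ samples, so the remainder in Theorem 4.1 is tight up to a constant in the worst case.

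### 4.1. Approaching the Optimal Factor in Total Variation

**Theorem 4.3.** *There is a universal constant $C$ such that, for every $\gamma\in(0,1]$, some $\varepsilon$-DP algorithm has the following guarantee. For every $P$, given $n$ samples from $P$, it returns $j\in[m]$ that with probability at least $1-\beta$ satisfies*
$$\|P-H_j\|_{\rm TV}\le(3+\gamma)\,\mathrm{OPT}+\frac C\gamma\sqrt{\frac{\log(m/\beta)}n}+\frac C{\gamma^{14}}\cdot\frac{\log(m/\beta)}{\varepsilon n}.$$
*Its running time is $O_\gamma(n\Gamma)$, where the degree of the $\mathrm{polylog}(1/\beta)$ term in $\Gamma$ depends on $\gamma$.*

A private king gives a constant-factor approximation, which fixes the scale of the problem. Among the hypotheses near the king, we then use Algorithm 3 to select a constant number of committees. Each committee defines pointwise medians of densities. The objection of $H_i$ bounds how much farther $H_i$ is from these medians than from $P$. Once all average objections are small, the hypothesis closest to the medians is a good output.

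The main step is to show that committees of size $O(\gamma^{-4})$ suffice, independently of $m$. The full proof is in Appendix C.

## 5. Private Universal Estimation in Linear Time

Let $\theta:\mathcal P\to\mathbb R$ be a statistic on a family $\mathcal P$ of distributions. Asi et al. (2024) describe the difficulty of estimating it privately through the local modulus
$$\omega_\varepsilon(t;P,\mathcal P)=\sup\{|\theta(Q)-\theta(P)|:Q\in\mathcal P,\ D_\varepsilon(P,Q)\le t\}.$$
Applying Theorem 4.1 to a cover and reporting $\hat\theta=\theta(H_c)$ gives the following.

**Corollary 5.1.** *Let $\mathcal H\subseteq\mathcal P$ have size $m$, and suppose every member of $\mathcal P$ is within $\delta$ of $\mathcal H$ in $D_\varepsilon$. There is an $\varepsilon$-DP estimator with running time $O(n\Gamma)$ such that, for every $P\in\mathcal P$, with probability at least $1-\beta$,*
$$|\hat\theta-\theta(P)|\le\omega_\varepsilon\Big(C\delta+\frac{C\log(m/\beta)}n;P,\mathcal P\Big).$$

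An $\eta$-cover in total variation qualifies with $\delta=2\varepsilon\eta$. Relative to Corollary 5.1 of Asi and Chen (2026), this removes the factor $\log^2\log m$ and the condition $\varepsilon\le\eta$. For $\beta\ge1/\mathrm{poly}(m)$, it also replaces expected time $nm^{1+o(1)}$ by worst-case time $O(nm)$.

## A. Standard Tools

**Lemma A.1** (McSherry & Talwar, 2007; Dwork & Roth, 2014). *Given $K$ losses of sensitivity $s$, sampling an index with probability proportional to $\exp(-\varepsilon\,\mathrm{loss}/(2s))$ is $\varepsilon$-DP. With probability at least $1-\beta$, the sampled loss is within $(2s/\varepsilon)\log(K/\beta)$ of the minimum. Adding Laplace noise of scale $s/\varepsilon$ to a number of sensitivity $s$ is $\varepsilon$-DP. Privacy parameters add under adaptive composition.*

**Lemma A.2** (Order statistics). *Minima, maxima, order statistics of a fixed rank, and clipping to a fixed interval are 1-Lipschitz in the supremum norm. In particular, they do not increase sensitivity.*

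**Lemma A.3** (Chernoff and Bernstein bounds). *A sum of independent indicators with mean at most $K/6$ is at least $K$ with probability at most $2^{-K}$. An average of $n$ i.i.d. variables in $[-1,1]$ with second moment at most $V$ is within $\sqrt{2Vu/n}+2u/n$ of its mean with probability at least $1-2e^{-u}$.*

**Lemma A.4** (Uniform deviation over half-lines). *Let $(Y_a,Z_a)$, $a\in[\ell]$, be i.i.d. copies of a real pair $(Y,Z)$ that takes finitely many values. Let*
$$\Xi=\sup_y\Big|\frac1\ell\sum_aZ_a\mathbf 1\{Y_a\le y\}-\mathbb EZ\mathbf 1\{Y\le y\}\Big|.$$
*Then $(\mathbb E\,\Xi^2)^{1/2}\le4(\mathbb EZ^2/\ell)^{1/2}$. Replacing $\le$ by $<$ in the indicators does not change $\Xi$.*

*Proof.* By symmetrization, $\mathbb E\,\Xi^2\le4\ell^{-2}\,\mathbb E\sup_y\big(\sum_a\chi_aZ_a\mathbf 1\{Y_a\le y\}\big)^2$, where the $\chi_a$ are independent uniform signs. Condition on the pairs and sort them by $Y_a$. Each sum is then a partial sum of one martingale, and Doob's inequality bounds the expected supremum by $4\sum_aZ_a^2$. The last assertion holds because $Y$ takes finitely many values. □

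## B. Proofs for Section 3.3

Theorem 3.5 is the combination of Lemmas B.1, B.3 and B.4.

**Lemma B.1** (Privacy). *The sequence returned by Algorithm 3 is $\varepsilon$-DP.*

*Proof.* Condition on the $E_i$ and on the committees chosen so far. Then $X$ has sensitivity at most $Ts$. By Lemma A.2, both $\mu$ and the loss (2) have sensitivity at most $2Ts$. Each round is therefore $(\varepsilon/T)$-DP, and composition finishes the proof. □

For utility, we first show that head starts leave few players near the top.

**Lemma B.2.** *Fix real numbers $(V_i)_{i\in I}$ and let $X_i=V_i+RE_i$. Then $X_{(N+1)}\le X_{(1)}-3R$ with probability at least $1-2e^{-\Lambda}$.*

*Proof.* Rescale so that $R=1$. We may assume $|I|>N$, and hence $|I|>\Lambda$. Let $W(y)=\sum_i\Pr[X_i\ge y]$, and let $y$ be the largest integer with $W(y)\ge\Lambda$. By independence, $\Pr[X_{(1)}<y]\le e^{-\Lambda}$.

For every integer $z$,
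$$\Pr[E_i\ge z-4]\le b^4\big(\Pr[E_i\ge z]+1/m\big).$$
For $z\le J$, this follows from $\Pr[E_i\ge z]=\min\{1,b^{-z}\}$. For $z>J$, the left side is at most $b^{4-J}=b^4/m$.

Take $z=\lceil y+1-V_i\rceil$ and sum over $i$ to get
$$W(y-3)\le b^4\big(W(y+1)+1\big)\le b^4(\Lambda+1)\le N/6.$$
By Lemma A.3, fewer than $N$ entries reach $y-3$, except with probability $2^{-N}\le e^{-\Lambda}$. Outside the two bad events, $X_{(N+1)}<y-3\le X_{(1)}-3$. □

**Lemma B.3** (Utility). *The utility bound of Theorem 3.5 holds.*

*Proof.* Fix the dataset. There are at most $Tm^{kT}$ sequences of fewer than $T$ committees. Each fixed sequence determines accumulated objections $(V_i)$ that do not depend on the head starts. By Lemma B.2 and a union bound, with probability at least $1-\beta/2$ we have
$$\mu_i=(X_i-X_{(1)}+3R)_+$$
in every round, whichever committees have been chosen. Fix head starts with this property.

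In any round, the set $S=\{i:\mu_i\ge R\}$ is nonempty. Compressibility gives $\tau\in S^k$ with $v_i(\tau)\le w$ for all $i\in S$. For this committee the first term of (2) is nonpositive, and players outside $S$ contribute zero to the second. Hence $\mathrm{loss}(\tau)\le w$.

By Lemma A.1, with probability at least $1-\beta/2$, every round satisfies
$$\mathrm{loss}(\tau_t)\le w+\xi,\qquad\text{where }\ \xi=\frac{4T^2s}\varepsilon\log\frac{2Tm^k}\beta.$$
Consider such a round. A player with $\mu_i\ge2R$ has $v_i(\tau_t)\le R\le\mu_i-R$, so $v_i(\tau_t)\le\mathrm{loss}(\tau_t)\le w+\xi$. Any other player has $X_i<X_{(1)}-R$ and stays below the old maximum after the update. Thus $X_{(1)}$ grows by at most $w+\xi$ per round.

Initially $X_{(1)}\le JR$, and the head starts are nonnegative. It follows that $\sum_tv_i(\tau_t)\le JR+T(w+\xi)$ for all $i\in I$. □

**Lemma B.4** (Efficiency). *Algorithm 3 can be implemented with $O_{k,T}(m+\log^{2k+2}(1/\beta))$ queries and operations.*

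*Proof.* The support of $\mu$ always has size at most $N$. All losses are at most $R$, and a committee with a member outside the support has loss exactly $R$. For the other committees, only players $i$ in the support matter in (2). The number of queries needed to evaluate their losses is therefore at most
$$N^{k+1}\le\sqrt m\,(7\Lambda+7)^{k+1}\le m+(7\Lambda+7)^{2k+2}.$$

Each sampling weight is the weight of loss $R$ plus a nonnegative excess, and the excess vanishes outside the enumerated committees. We can thus sample exactly, by mixing the uniform distribution on $I^k$ with an explicit distribution on at most $N^k$ committees. Computing $\mu$ and updating $X$ cost $O(m)$ per round. The claim follows since $\Lambda=O_{k,T}(\log m+\log(1/\beta))$. □

## C. Proofs for Section 4.1

We work in the $L^1$ norm. Let $i^*$ minimize $\|h_i-p\|$, and put $\eta=\|h_{i^*}-p\|=2\,\mathrm{OPT}$.

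**Medians and tests.** The following objects are the medians and balanced tests of Zou (2026) and Aamand et al. (2026), for uniform weights on a short tuple. Fix an odd $\ell\ge3$. For $\sigma\in[m]^\ell$, let $q_\sigma(x)$ be the median of $h_{\sigma_1}(x),\dots,h_{\sigma_\ell}(x)$.

For any real $z$, at least $(\ell+1)/2$ of these values are at least as far from $z$ as the median is. In particular,
$$|q_\sigma(x)-z|\le\frac2\ell\sum_a|h_{\sigma_a}(x)-z|.\tag5$$

Let $n_-,n_0,n_+$ count the values below, equal to and above the median. Then $\kappa_\sigma(x):=(n_--n_+)/n_0$ lies in $[-1,1]$. Define
$$g_\sigma(x,y)=-1+(1+\kappa_\sigma(x))\mathbf 1\{q_\sigma(x)\le y\}+(1-\kappa_\sigma(x))\mathbf 1\{q_\sigma(x)<y\},\tag6$$
and let $g_{\sigma,i}(x)=g_\sigma(x,h_i(x))$. Thus $g_{\sigma,i}$ is the sign of $h_i-q_\sigma$, with the tie value $\kappa_\sigma$ chosen so that $\sum_ag_{\sigma,\sigma_a}=0$ pointwise. Set
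$$U_i(\sigma)=\|h_i-q_\sigma\|=\int g_{\sigma,i}(h_i-q_\sigma),\qquad\phi_i(\sigma)=\int g_{\sigma,i}(p-q_\sigma).$$

Let $k=\ell^2$. We read a committee $\tau\in[m]^k$ as $\ell$ tuples of length $\ell$, and define $U_i(\tau)$ and $\phi_i(\tau)$ by averaging over these tuples. The triangle inequality and the bound $|g_{\sigma,i}|\le1$ give
$$\|h_i-h_j\|\le U_i(\tau)+U_j(\tau),\qquad U_i(\tau)\le\|h_i-p\|+\phi_i(\tau).\tag7$$

**Lemma C.1** (Compression). *Let $S\subseteq[m]$ be nonempty, with $\|h_i-p\|\le B$ for all $i\in S$. Then some $\tau\in S^k$ satisfies $\max_{i\in S}\phi_i(\tau)\le56B/\sqrt\ell$.*

*Proof.* For a distribution $u$ on $S$, draw $\sigma\sim u^{\otimes\ell}$ and let $z_i(u)=\mathbb E\,\phi_i(\sigma)$. Let $d(x)=\sum_iu_i|h_i(x)-p(x)|$, so that $\int d\le B$.

*Step 1: a second-moment bound.* Fix $x$ and let $r_a=|h_{\sigma_a}(x)-p(x)|$. At least $(\ell+1)/2$ of the $r_a$ are at least $|q_\sigma(x)-p(x)|$. Hence
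$$\frac{\ell^2-1}4\,(q_\sigma(x)-p(x))^2\le\sum_{a\ne a'}r_ar_{a'},$$
where the sum is over ordered pairs. The right side has mean $\ell(\ell-1)d(x)^2$, so
$$\mathbb E\,(q_\sigma(x)-p(x))^2\le4d(x)^2.\tag8$$

*Step 2: a good distribution.* Because $\sum_ag_{\sigma,\sigma_a}=0$,
$$\sum_iu_i\,g_{\sigma,i}(x)=\sum_iu_i\,g_\sigma(x,h_i(x))-\frac1\ell\sum_ag_\sigma(x,h_{\sigma_a}(x)).$$
By (6), this has absolute value at most $2\Xi$, where $\Xi$ is as in Lemma A.4 with $Y_a=-h_{\sigma_a}(x)$ and $Z_a=1$. Its root mean square is therefore at most $8/\sqrt\ell$. By Cauchy–Schwarz and (8), every $u$ satisfies
$$\sum_iu_iz_i(u)=\int\mathbb E\Big[(p-q_\sigma)\sum_iu_i\,g_{\sigma,i}\Big]\le\int\frac{16\,d}{\sqrt\ell}\le\frac{16B}{\sqrt\ell}.$$

The vector $z(u)$ is polynomial in $u$. Let $\Pi$ be Euclidean projection onto the simplex over $S$. By Brouwer's theorem, $u\mapsto\Pi(u+z(u))$ has a fixed point. At that point, $\langle z(u),u'-u\rangle\le0$ for every distribution $u'$ on $S$. Taking $u'$ to be a point mass gives $z_i(u)\le16B/\sqrt\ell$ for all $i\in S$. Fix this $u$.

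*Step 3: one committee for all of $S$.* Let $\tau$ consist of independent tuples $\sigma^1,\dots,\sigma^\ell\sim u^{\otimes\ell}$. At a point $x$, the index $i$ enters $\phi_i$ only through the real number $h_i(x)$. Hence
$$\max_{i\in S}|\phi_i(\tau)-z_i(u)|\le\int\sup_y\Big|\frac1\ell\sum_a(p-q_{\sigma^a})(x)\,g_{\sigma^a}(x,y)-\mathbb E\big[(p-q_\sigma)(x)\,g_\sigma(x,y)\big]\Big|\,dx.$$

Expand $g$ into the three terms of (6), and apply Lemma A.4 to each with $Y=q_\sigma(x)$. The constant term corresponds to a sufficiently large threshold. By (8), the three multipliers $Z$ have root mean squares at most $2d(x)$, $4d(x)$ and $4d(x)$.

The expected integrand is thus at most $40d(x)/\sqrt\ell$. Some $\tau$ therefore has $\phi_i(\tau)\le z_i(u)+40B/\sqrt\ell$ for all $i\in S$, and Step 2 completes the proof. □

**Estimates.** With the convention $0/0=0$, let
$$\hat Q_\sigma g=\sum_a\hat H_{\sigma_a}\Big(\frac{g\,q_\sigma}{\sum_{a'}h_{\sigma_{a'}}}\Big).$$
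This is an unbiased estimate of $\int gq_\sigma$. When $|g|\le1$, the function being averaged is bounded by $2/\ell$, by (5) with $z=0$. Define
$$\hat U_i(\sigma)=\hat H_ig_{\sigma,i}-\hat Q_\sigma g_{\sigma,i},\qquad\hat\phi_i(\sigma)=\hat Pg_{\sigma,i}-\hat Q_\sigma g_{\sigma,i},$$
and extend both to committees by averaging. Each estimate costs $O_\ell(n)$ time. The values $\hat U_i$ do not depend on the data, and the values $\hat\phi_i$ have sensitivity $2/n$.

For a sufficiently large universal constant $C_0$, let
$$\zeta=C_0\Big(\sqrt{\frac{\ell L}n}+\frac L{\varepsilon n}\Big).$$
The estimates involve at most $(\ell+2)m^{\ell+1}$ empirical averages. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/5$,
$$|\hat U_i(\tau)-U_i(\tau)|\le\zeta\quad\text{and}\quad|\hat\phi_i(\tau)-\phi_i(\tau)|\le\zeta\qquad\text{for all }i,\tau.\tag9$$

---
**Algorithm 4** Selection with Factor $3+\gamma$

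**Parameters:** $\varepsilon,\beta,\gamma$, and a sufficiently large universal constant $C_1$

Let $\ell$ be the least odd integer exceeding $C_1/\gamma^2$. Set $k\leftarrow\ell^2$ and $T\leftarrow\lceil C_1k/\gamma\rceil$.

*// Find the Scale*

Define $M(i,j)=\frac n2\big(\hat Pf-\frac12\hat H_if-\frac12\hat H_jf\big)$ with $f=\mathrm{sign}(h_j-h_i)$.

Let $c$ be the output of Algorithm 2 on $M$ with parameters $(\varepsilon/3,\beta/5)$, and let $\tau_0=(c,\dots,c)$.

$\psi\leftarrow\big(\max_i\hat\phi_i(\tau_0)+\mathrm{Lap}(6/(\varepsilon n))\big)_++2\zeta$

*// Select Committees*

$I\leftarrow\{i:\hat U_i(\tau_0)\le10\psi\}$, $\ R\leftarrow33\psi$

Run Algorithm 3 on $v_i(\tau)=[\hat\phi_i(\tau)]_0^R$ with $s=2/n$ and parameters $(\varepsilon/3,\beta/5,T)$, obtaining $\tau_1,\dots,\tau_T$.

*// Output*

$\hat A_i\leftarrow\frac1T\sum_{t=1}^T\hat U_i(\tau_t)$ for $i\in I$

**If** $\hat A_c>3\psi$, **return** $c$. **Otherwise return** a minimizer $j$ of $\hat A_i$ over $I$.

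---

Note that $\hat U_c(\tau_0)=0$, so $c\in I$ always. We now show that Algorithm 4 proves Theorem 4.3.

**Privacy.** The matrix $M$ is antisymmetric and has sensitivity 1. The choices of $c$, of $\psi$ and of the committees are each $(\varepsilon/3)$-DP given the earlier ones. In particular, $I$ and $R$ depend on the data only through $c$ and $\psi$. The last step does not access the data. By composition, the algorithm is $\varepsilon$-DP.

**Utility.** With probability at least $1-\beta$, the following five events all hold:

- the estimates satisfy (9);
- the Laplace variable has magnitude at most $\zeta$;
- every value $\frac2nM(i,j)$ is within $\zeta$ of its mean (by Hoeffding's inequality);
- the utility guarantee of Theorem 3.3 holds;
- the utility guarantee of Theorem 3.5 holds for the least $w$ for which the objections are $w$-compressible.

We assume these events from now on.

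The mean of $\frac2nM(i,j)$ is at least $\frac12\|h_i-h_j\|-\|h_j-p\|$. Hence $M(i,j)\le O(L/\varepsilon)$ implies $\|h_i-p\|\le3\|h_j-p\|+O(\zeta)$. Following the king's chain to $i^*$ gives
$$\|h_c-p\|\le81\eta+O(\zeta).$$

Every median of $\tau_0$ equals $h_c$. So $U_i(\tau_0)=\|h_i-h_c\|$ and $\phi_i(\tau_0)\le\|h_c-p\|$. It follows that
$$\max\Big\{2\zeta,\ \max_i\phi_i(\tau_0)\Big\}\le\psi\le\|h_c-p\|+4\zeta=O(\eta+\zeta).$$
Applying (7) to $\tau_0$, and then the triangle inequality, gives
$$\|h_{i^*}-h_c\|\le\eta+\psi,\qquad\|h_c-p\|\le2\eta+\psi.\tag{10}$$

By (9), every $i\in I$ has $\|h_i-h_c\|\le11\psi$, and every $i\notin I$ has $\|h_i-h_c\|>9\psi$. By (5) with $z=h_c(x)$, any median of members of $I$ is within $22\psi$ of $h_c$. Thus $U_i(\tau)\le R$ for all $i\in I$ and $\tau\in I^k$. For such $i$ and $\tau$ we obtain
$$U_i(\tau)\le\|h_i-p\|+v_i(\tau)+\zeta.\tag{11}$$
Indeed, this is immediate when $v_i(\tau)=R$. Otherwise $v_i(\tau)\ge\hat\phi_i(\tau)$, and it follows from (7) and (9).

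Let $B=\|h_c-p\|+11\psi=O(\eta+\zeta)$. By Lemma C.1 and (9), the objections are $(56B/\sqrt\ell+\zeta)$-compressible. Let $A_i=\frac1T\sum_{t=1}^TU_i(\tau_t)$, so that $|\hat A_i-A_i|\le\zeta$. Theorem 3.5 and (11) give
$$A_i\le\|h_i-p\|+\rho\qquad\text{for all }i\in I,\tag{12}$$
where
$$\rho=2\zeta+\frac{56B}{\sqrt\ell}+\frac{8(k+1)R}T+O\Big(\frac{T^2\log(Tm^k/\beta)}{\varepsilon n}\Big)\le\frac{\gamma\eta}2+O\Big(\zeta+\frac L{\gamma^{14}\varepsilon n}\Big).$$
The inequality holds for large enough $C_1$, because $B$ and $R$ are at most a universal constant times $\eta+\zeta$, while $k=O(\gamma^{-4})$ and $T=O(\gamma^{-5})$.

There are three cases.

*Case 1: $\hat A_c>3\psi$, so the output is $c$.* By (10) and (12), $3\psi<2\eta+\psi+\rho+\zeta$. Hence $\psi\le\eta+(\rho+\zeta)/2$, and (10) gives $\|h_c-p\|\le3\eta+\rho+\zeta$.

*Case 2: $\hat A_c\le3\psi$ and $i^*\in I$.* By (7), the choice of $j$, and (12),
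$$\|h_j-h_{i^*}\|\le A_j+A_{i^*}\le2A_{i^*}+2\zeta\le2\eta+2\rho+2\zeta.$$
Hence $\|h_j-p\|\le3\eta+2\rho+2\zeta$.

*Case 3: $\hat A_c\le3\psi$ and $i^*\notin I$.* By (10), $9\psi<\eta+\psi$, so $8\psi<\eta$. Since $\hat A_j\le\hat A_c\le3\psi$, (7) gives $\|h_j-h_c\|\le6\psi+2\zeta\le7\psi$. Using (10) again, $\|h_j-p\|\le2\eta+8\psi\le3\eta$.

In every case, the $L^1$ error of the output is at most
$$3\eta+2\rho+2\zeta\le(3+\gamma)\eta+O\Big(\frac1\gamma\sqrt{\frac Ln}+\frac L{\gamma^{14}\varepsilon n}\Big).$$
Dividing by two gives the bound in Theorem 4.3.

**Efficiency.** Drawing the hypothesis samples takes $O(mn)$ time. By Theorems 3.3 and 3.5, the two subroutines use $O_\gamma(\Gamma)$ queries and operations, and each query costs $O_\gamma(n)$ time. The remaining steps evaluate $O_\gamma(m)$ estimates. The total running time is $O_\gamma(n\Gamma)$. □
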